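# The cost of chirp modulation for total variation minimization: worst-case sampling rates up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spread spectrum Fourier imaging, an image is multiplied by a linear chirp and its Fourier transform is sampled at random. Reconstruction often uses total variation (TV) minimization. We determine, up to logarithmic factors, how many independent, uniformly drawn measurements this method needs for stable recovery, in the worst case over images with an $s$-sparse gradient. The dimension $d\ge2$ and the discrete chirp rate $0<w<1$ are fixed, and $s$ exceeds a fixed power of $\log N$, where $N$ is the number of pixels. For $d=2$ the answer is $sN^{1/4}$ up to $s=N^{1/4}$, then $s^2$ up to $s=N^{1/3}$, and $\sqrt{sN}$ beyond. Without the chirp, order $s\log N$ measurements are known to suffice. We first prove that this rate gives uniform and stable recovery. We then construct a nonnegative image on which the method makes a constant relative error below this rate. The failure occurs for every polynomially small tolerance in the data constraint, and also for exact constraints if the model has no up-sampling.

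## 1 Introduction

This section fixes the sensing model, recalls why its existing theory does not cover total variation, and summarizes our results.

### 1.1 Spread spectrum basics

Puy, Vandergheynst, Gribonval and Wiaux [1] study an acquisition scheme in which the signal is multiplied by a wide-band function of modulus one before random Fourier sampling. In magnetic resonance imaging (MRI) and radio interferometry, this function is a linear chirp [2, 3]. We use the analog model of [1, Section 4.1] along each axis of a $d$-dimensional image.

Let $n\le p$ be even integers. Write $N=n^d$, $L=\log n$ and $e(u)=\exp(2\pi iu)$. The field of view, pixel grid, frequency grid and up-sampled grid are
$$Q=[-\tfrac n2,\tfrac n2)^d,\qquad G=Q\cap\mathbb Z^d,\qquad \Gamma=[-\tfrac p2,\tfrac p2)^d\cap\mathbb Z^d,\qquad \Lambda=\tfrac np\,\Gamma .$$
We identify $G$ with $\mathbb Z_n^d$. For an image $x\in\mathbb C^G$, let $Ix$ be its interpolant in the span of the functions $e(\xi\cdot t/n)$, $\xi\in G$. The chirp is $c(t)=e(w|t|^2/2n)$, where $w$ is the discrete chirp rate, denoted $\bar w$ in [1]. The available measurements are
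$$Tx(l)=(n/p)^{d/2}\sum_{t\in\Lambda}c(t)\,Ix(t)\,e(-l\cdot t/n),\qquad l\in\Gamma. \tag{1}$$
In the notation of [1], $T=p^{d/2}\,\mathsf{F^*CU}$. We draw $l_1,\dots,l_m$ independently and uniformly from $\Gamma$, and set
$$\Omega=\{l_1,\dots,l_m\},\qquad Ax=m^{-1/2}\big(Tx(l_i)\big)_{i\le m}.$$
Then $\mathbb E\,A^*A$ is the identity. By [1, Theorem 4], $\ell_1$-minimization recovers a signal that is $s$-sparse in an orthonormal basis $(\psi_j)$ from order $\max_j\|T\psi_j\|_\infty^2\,s\log^4N$ measurements.

**Standing assumptions.** The dimension $d\ge2$ and the rate $w$ are fixed, and $n$ is sufficiently large. Either $0<w<1$ and $n\le p\le2n$, or $w=1$ and $p=n$. The model of [1] has $p\approx(1+w)n$, while $p=n$ means no up-sampling. The positive constants $C$ and $\gamma$ may depend on $d$ and $w$, and may change from line to line.

### 1.2 Fourier imaging and total variation

Let $\partial_jx(k)=x(k+\mathbf e_j)-x(k)$, with periodic boundary conditions, and let $\|x\|_{TV}=\sum_k|\nabla x(k)|$. An image is *$s$-gradient-sparse* if $\nabla x$ is nonzero at no more than $s$ pixels. Given data $y$ and a tolerance $\eta\ge0$, the reconstruction is
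$$x^\star\in\arg\min_{z\in\mathbb C^G}\|z\|_{TV}\quad\text{subject to}\quad\|Az-y\|_2\le\eta. \tag{2}$$

The authors of [1, Section 4.2] report that TV reconstructs their brain image much better than wavelets do, and point out that their theorems do not apply to it. TV is also the prior adopted in spread spectrum MRI [2].

Without modulation, order $s\log N$ random frequencies, together with the zero frequency, suffice for TV recovery in one and two dimensions [4, 5]. It is therefore natural to ask whether the guarantee of [1] extends to (2) with only a logarithmic overhead.

### 1.3 Main contributions and organization

We show that it does not, and we find the correct overhead. Define
$$M(s)=s\cdot\min\Big\{\max\big(n^{1/2},\,s^{2/d}\big),\ (N/s)^{2/(d+2)}\Big\},\qquad1\le s\le N. \tag{3}$$
For $d=2$ this reads
$$M(s)=\begin{cases}sN^{1/4},& s\le N^{1/4},\\ s^2,& N^{1/4}\le s\le N^{1/3},\\ \sqrt{sN},& s\ge N^{1/3}.\end{cases}$$
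In general $s\le M(s)\le N$. The overhead $M(s)/s$ peaks at $N^{1/(d+1)}$ when $s=N^{d/(2d+2)}$.

In Section 2 we prove that $CM(s)L^{2d+3}$ measurements suffice to recover all $s$-gradient-sparse images stably (Theorem 2).

In Section 3 we prove that, for $s\ge L^{2d}$, a small multiple of $M(s)/L^{d+4}$ measurements does not suffice even for one fixed image (Theorem 3). This holds whenever $\eta\ge n^{-\alpha}$, for any fixed $\alpha$, and for all $\eta\ge0$ if $p=n$.

Section 4 extends the lower bound to bounded sampling densities. It also shows that, for $w=1$ and $p=n$, sampling adjacent frequencies together restores exact recovery at a nearly linear rate.

## 2 Total variation recovery with chirp modulation

We recall a concentration inequality, estimate the coherence of the chirp system with three kinds of signals, and combine these facts into a recovery condition.

### 2.1 Concentration in a bounded system

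**Theorem 1** ([6], Theorem 1.1). *There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^D$ with $\|X\|_\infty\le\kappa$. Let $\mathcal T\subset\{u:\|u\|_1\le\sqrt q\}$ and $0<\delta<\delta_0$. If*
$$m\ge c_0\kappa^2\delta^{-2}q\log(eD)\log^2(q\kappa^2/\delta),$$
*then, with probability at least $1-2\exp(-\delta^2m/(q\kappa^2))$,*
$$\sup_{u\in\mathcal T}\Big|\frac1m\sum_i|\langle u,X_i\rangle|^2-\mathbb E|\langle u,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{u\in\mathcal T}\mathbb E|\langle u,X\rangle|^2\Big).$$

### 2.2 Chirp effect on sinusoids, spikes and intervals

Let $\delta_k$ and $f_\xi$ denote the vectors of the orthonormal Dirac and Fourier bases. The operator $T$ is the $d$-th tensor power of its one-dimensional version $T_1$.

**Lemma 1.** *In one dimension, for all $\xi$, all $k$ and all cyclic intervals $J$,*
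$$\|T_1f_\xi\|_\infty\le C,\qquad\|T_1\delta_k\|_\infty\le CL,\qquad\|T_1\mathbf 1_J\|_\infty\le C\sqrt n\,L.$$

*Proof.* We have
$$T_1f_\xi(l)=p^{-1/2}\sum_{j=-p/2}^{p/2-1}e\Big(\frac{wnj^2}{2p^2}+\frac{(\xi-l)j}p\Big).$$
The phase has constant second derivative $\mu=wn/p^2\asymp1/p$. Van der Corput's estimate [7, Theorem 2.2] bounds the sum by $C(p\mu^{1/2}+\mu^{-1/2})\le C\sqrt p$.

Next, $|I\delta_k(t)|\le\min\{1,1/\operatorname{dist}(t-k,n\mathbb Z)\}$. Summing over $\Lambda$, whose spacing is at least $1/2$, gives the second bound.

The third bound follows from the first, because $|\langle f_\xi,\mathbf 1_J\rangle|\le\sqrt n/\max(1,|\xi|)$. ∎

In dimension $d$, let $\mathcal B$ be the union of the Dirac and Fourier bases, and put
$$\|z\|_{\mathcal B}=\min\Big\{\|u\|_1:\ z=\sum_{b\in\mathcal B}u_b\,b\Big\}.$$

**Lemma 2.** *Let $1\le q\le N^2$ and $N^{-1}\le\delta\le1/2$. If $m\ge C\delta^{-2}qL^{2d+3}$, then with probability at least $1-1/(2n)$,*
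$$\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\max\{\|z\|_2^2,\ \|z\|_{\mathcal B}^2/q\}\quad\text{for all }z.$$

*Proof.* Apply Theorem 1 to the vector $X=(\overline{Tb(l)})_{b\in\mathcal B}$, with $l$ uniform in $\Gamma$. Lemma 1 gives $\kappa=CL^d$. Take $\mathcal T=\{u:\|u\|_1\le\sqrt q,\ \|\sum u_bb\|_2\le1\}$, replace $\delta$ by a small multiple of it, and use homogeneity. ∎

### 2.3 Sufficient recovery condition

Let $\varepsilon_s(x)=\min_{|S|\le s}\sum_{k\notin S}|\nabla x(k)|$.

**Theorem 2.** *Under the standing assumptions, there is a constant $C_0$ with the following property. Let $1\le s\le N$ be an integer and let*
$$m\ge C_0\,M(s)\,L^{2d+3}.$$
*Then, with probability at least $1-1/n$, for all $x$, $y$ and $\eta$ with $\|y-Ax\|_2\le\eta$, every solution of (2) satisfies*
$$\|x^\star-x\|_{TV}+\|x^\star-x\|_2\le C\big(\varepsilon_s(x)+\sqrt s\,\eta\big).$$

*Proof.* Set
$$\|z\|_{(s)}=\max_{|S|\le s}\|z|_S\|_2,\qquad[z]=\|z\|_{(s)}+|\langle f_0,z\rangle|.$$
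We will prove that, with the stated probability,
$$[z]\le\frac{\|z\|_{TV}}{8d\sqrt s}+C\|Az\|_2\quad\text{for all }z. \tag{4}$$

To see that this suffices, let $z=x^\star-x$, so that $\|Az\|_2\le2\eta$, and let $S$ attain $\varepsilon_s(x)$. Minimality of $x^\star$ gives
$$\|z\|_{TV}\le2\sum_{k\in S}|\nabla z(k)|+2\varepsilon_s(x)\le4d\sqrt s\,[z]+2\varepsilon_s(x).$$
Together with (4), this bounds $\|z\|_{TV}$ as claimed. The $\ell_2$ bound then follows from (4) and the discrete Sobolev inequality $\|z-\langle f_0,z\rangle f_0\|_2\le C\|z\|_{TV}$, valid for $d\ge2$.

For an integer $1\le\rho\le n$, let $\beta_\rho=\rho^{-1}\mathbf 1_{[0,\rho)}$ and $B_\rho=\beta_\rho^{\otimes d}$. Writing a translation as a sequence of unit steps gives
$$\|z-B_\rho*z\|_1\le d(\rho-1)\|z\|_{TV}. \tag{5}$$
We prove (4) separately for the two terms of the minimum in (3).

**Case 1: $M(s)=s(N/s)^{2/(d+2)}$.** Apply Lemma 2 with $\delta=1/2$ and $q=C_1M(s)$, where $C_1\ge4$. For all $z$,
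$$\|z\|_2\le\sqrt2\,\|Az\|_2+q^{-1/2}\|z\|_{\mathcal B}. \tag{6}$$
Take $\rho=\lceil(4N/q)^{1/d}\rceil\le n$. The Fourier multiplier of convolution by $B_\rho$ has $\ell_2$ norm $(N/\rho^d)^{1/2}\le\sqrt q/2$. By Cauchy–Schwarz, $\|B_\rho*z\|_{\mathcal B}\le\frac12\sqrt q\,\|z\|_2$. Expanding $z-B_\rho*z$ in the Dirac basis and using (5) and (6), we obtain
$$\|z\|_2\le2\sqrt2\,\|Az\|_2+2d\,(4N/q)^{1/d}q^{-1/2}\|z\|_{TV}.$$
The last coefficient equals $2d\,4^{1/d}C_1^{-(d+2)/(2d)}s^{-1/2}$. Since $[z]\le2\|z\|_2$, a large $C_1$ gives (4).

**Case 2: $M(s)=s\max(n^{1/2},s^{2/d})$.** Put $r=\lceil s^{1/d}\rceil$ and $E=A^*A-\mathrm{Id}$. Decompose
$$z=\langle f_0,z\rangle f_0+z'+z'',\qquad z'=z-B_r*z,\qquad z''=(B_r-B_n)*z.$$

*Mean and fine scales.* Apply Lemma 2 with $q=s$ and $\delta=\gamma_0/r$, where $\gamma_0$ is a small constant. Let $\mathcal D$ consist of the vectors $u+\zeta f_0$ with $u$ $s$-sparse, $\|u\|_2\le1$ and $|\zeta|\le1$. Then $[z]=\sup_{v\in\mathcal D}|\langle v,z\rangle|$.

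Each $v\in\mathcal D$ has $\|v\|_2\le2$ and $\|v\|_{\mathcal B}\le2\sqrt s$. Lemma 2 and polarization give $\|Av\|_2\le3$ and $|\langle v,Ev'\rangle|\le16\delta$ for $v,v'\in\mathcal D$.

Order the entries of $z'$ by decreasing modulus and cut them into blocks of size $s$. By (5), the $\ell_2$ norms of the blocks sum to at most
$$\|z'\|_{(s)}+s^{-1/2}\|z'\|_1\le2\|z\|_{(s)}+dr\,s^{-1/2}\|z\|_{TV}.$$
Since $z=A^*Az-Ez$, it follows that
$$[z]\le3\|Az\|_2+32\gamma_0[z]+16d\gamma_0\,s^{-1/2}\|z\|_{TV}+[Ez'']. \tag{7}$$

*Coarse scales.* Let $\rho<\rho'\le\min(2\rho,n)$. In one dimension, $\beta_\rho-\beta_{\rho'}=\partial\theta$, where $\theta$ is a tent function with values in $[0,1]$ and at most $2\rho$ nonzero entries. Its superlevel sets are intervals, so Lemma 1 gives $\|T_1\theta\|_\infty\le C\sqrt nL$. Each $\beta_\rho$ is an average of spikes, so $\|T_1\beta_\rho\|_\infty\le CL$. The same bounds hold for translates.

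Pass from $B_r$ to $B_n$ through the widths $r,2r,4r,\dots,n$, changing one tensor factor at a time. This writes $z''$ as a sum of at most $CL$ convolutions $P*\partial_jz$. Each kernel $P$ is a tensor product of one tent and $d-1$ boxes of comparable widths, all at least $r$. As $d\ge2$, every translate of such a kernel satisfies
$$\|P\|_2^2\le2r^{2-d}\le2s^{2/d-1},\qquad\|TP\|_\infty\le C\sqrt n\,L^d.$$

For $b\in\mathcal B$, the number $\langle b,EP\rangle$ is an average of $m$ independent centered variables. They are bounded by $C\sqrt nL^{2d}$ and have variance at most $Cs^{2/d-1}L^{2d}$. Apply Bernstein's inequality and a union bound over the $O(N^2L)$ choices of $b$ and of a translate $P$. With probability at least $1-1/(2n)$, all choices satisfy
$$|\langle b,EP\rangle|\le C\Big(\frac{s^{2/d-1}L^{2d+1}}m\Big)^{1/2}+C\,\frac{\sqrt nL^{2d+1}}m\le\frac{C}{\sqrt{C_0}\,sL}.$$
Consequently
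$$[Ez'']\le2\sqrt s\,\max_{b\in\mathcal B}|\langle b,Ez''\rangle|\le C(C_0s)^{-1/2}\|z\|_{TV}.$$
Insert this in (7), choose $\gamma_0$ small, and then choose $C_0$ large. This proves (4). ∎

### 2.4 Related work

For unmodulated Fourier samples, TV recovery goes back to Candès, Romberg and Tao [4]. Stable versions are due to Poon [5], Krahmer and Ward [8], and Adcock, Dexter and Xu [9]. The arguments for uniform sampling use the fact that one Fourier coefficient of $x$ determines the same coefficient of $\nabla x$. The chirp destroys this property.

For $d=2$, Needell and Ward [10] derive TV guarantees from a restricted isometry property in the Haar basis. A Haar wavelet $\psi$ of width about $\sqrt n$ has $\|T\psi\|_\infty^2$ of order $\sqrt N$. Combining [10] with the coherence analysis of [1] therefore asks for about $s\sqrt N$ measurements. Theorem 2 improves this by a factor of at least $N^{1/6}$, up to logarithms. Our multiscale decomposition is in the spirit of [10], and the decomposition into ordered blocks is standard [11].

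The closest lower bound we know is that of Cai and Xu [12]. They show that uniform TV recovery from Gaussian measurements needs about $\sqrt{sN}$ samples in one dimension, whereas a polylogarithmic overhead suffices in higher dimensions. The obstruction in the next section comes from the chirp and is present in every dimension $d\ge2$.

## 3 Optimality of the recovery condition

In this section we prove the matching lower bound. The chirp shifts the local frequency at position $t$ by $wt/n$. Stripes of frequency $\nu$ at the origin therefore occupy the same measured frequencies as a slowly varying object near $t=n\nu/w$. We build such an object that reproduces the sampled values of the stripes at a much smaller TV cost.

Fix $\alpha>0$ and an even integer $K\ge\alpha+3d+1$. Constants may now depend on $\alpha$. A quantity is *negligible* if it is $O(n^{-B})$ for every fixed $B$.

### 3.1 Test image

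Fix a power of two $h_0\ge8$, large enough that $w(1+4/h_0)<1$ if $w<1$. For $L^{2d}\le s\le N$, set
$$r=\lfloor s^{1/d}/4\rfloor,\qquad\sigma=r/L,\qquad V=\sigma^d,\qquad\nu=\frac w{h_0}\mathbf e_1,\qquad\omega=\Big(\frac1{\sigma^2}+\frac{w^2\sigma^2}{n^2}\Big)^{1/2}.$$
Then $L/8\le\sigma\le n/(4L)$ and $\sqrt{2w/n}\le\omega\le9/L$.

Let $g(t)=\exp(-\pi|t|^2/\sigma^2)$ and $g_\pm(t)=g(t)e(\pm\nu\cdot t)$. The test image is
$$x(k)=g(k)\big(1+\cos(2\pi\nu\cdot k)\big)\,\mathbf 1_{\{|k|_\infty\le r\}}. \tag{8}$$
It takes values in $[0,2]$. Both $x$ and $\nabla x$ are supported on at most $(2r+2)^d\le s$ pixels. On $G$, it differs negligibly from $g+\frac12(g_++g_-)$.

For a function $f$ on $Q$, we write $Tf$ for $T(f|_G)$, and $\widetilde Tf$ for the sum (1) with $f$ in place of $Ix$. These agree if $p=n$. In general, suppose that $f=\sum_{\xi\in\mathbb Z^d}\hat f(\xi)e(\xi\cdot t/n)$ converges absolutely. Interpolation preserves the terms with $\xi\in G$ and replaces every other exponential by one of modulus one. Hence
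$$\|Tf-\widetilde Tf\|_\infty\le CN\sum_{\xi\notin G}|\hat f(\xi)|. \tag{9}$$

We treat $g_+$ below. The same statements hold for $g_-$, with $-\nu$ in place of $\nu$.

**Lemma 3.** *There is $v\in\mathbb C^\Gamma$, supported in $\{l:|l/n-\nu|\le w/h_0\}$, such that $Tg_+-v$ is negligible and*
$$\sum_l|v(l)|\le CN(\sigma\omega)^{d/2},\qquad\sum_l|v(l)|^2\le CNV,\qquad\sum_l|v(l)|^2\,|l/n-\nu|^2\le CNV\omega^2.$$

*Proof.* Since $\sigma\le n/(4L)$, the $n$-periodization of $g_+$ differs negligibly from $g_+$ on $Q$. Its Fourier coefficients are $N^{-1}V\exp(-\pi\sigma^2|\xi/n-\nu|^2)$. Their sum outside $G$ is negligible because $\sigma\ge L/8$ and $|\nu|\le1/8$.

By (9), we may replace $Tg_+$ by $\widetilde Tg_+$. We may also extend the sum from $\Lambda$ to $(n/p)\mathbb Z^d$. Both steps have negligible error, and Poisson summation turns the result into
$$(p/n)^{d/2}\sum_{j\in\mathbb Z^d}\widehat{cg}\Big(\frac{l+pj}n-\nu\Big).$$
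Here $\widehat{cg}$ is the Fourier transform on $\mathbb R^d$ of the Gaussian $\exp(-\pi(\sigma^{-2}-iw/n)|t|^2)$, so
$$|\widehat{cg}(\xi)|=(\sigma/\omega)^{d/2}\exp(-\pi|\xi|^2/\omega^2).$$

Let $v$ be the term $j=0$, restricted to the stated ball. The remainder is negligible because $\omega\le9/L$. The three bounds follow by summing a Gaussian of width $n\omega\ge1$ over $\mathbb Z^d$. ∎

In particular, $|l|_\infty\le2wn/h_0\le n/4$ on the support of $v$.

### 3.2 Interpolation of the measurements

Let $\Omega'=\Omega\cap\operatorname{supp}v$. Call a window $\phi^l$ *admissible* for $l\in\Omega'$ if it has the following two properties.

1. It is a tensor product of nonnegative trigonometric polynomials of period $n$, mean one and degree at most $K\sqrt n$, each vanishing to order $2K$ at $\pm n/2$.
2. Its Fourier coefficient at $l'-l$ vanishes for every $l'\in\Omega\setminus\{l\}$.

Given such windows, define
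$$a_l(t)=(np)^{-d/2}\,\overline{c(t)}\,\phi^l(t)\,e(l\cdot t/n),\qquad R=\sum_{l\in\Omega'}v(l)\,a_l.$$

**Lemma 4.** *For any admissible windows, $|TR-v|\le Cn^{-\alpha-1}$ on $\Omega$. If $p=n$, then $TR=v$ on $\Omega$.*

*Proof.* The spectrum of $c\,a_l$ lies in $\Gamma$, so $\widetilde Ta_l(l')=\widehat{\phi^l}(l'-l)$. Thus $\widetilde TR=v$ on $\Omega$, which settles the case $p=n$.

If $p>n$, then $w<1$. Apart from normalization, the Fourier coefficients of a one-dimensional factor of $a_l$ are
$$\int_{-1/2}^{1/2}\phi(nu)\,e(\Theta(u))\,du,\qquad\Theta(u)=-\tfrac12wnu^2+(l_j-\xi)u.$$
Each has modulus at most one. For $|\xi|\ge n/2$, the choice of $h_0$ gives $|\Theta'|\ge\gamma|\xi|$. Moreover, $|\Theta''|\le2|\xi|$ and $\Theta'''=0$.

We have $\|\phi\|_\infty\le C\sqrt n$, and each derivative of $\phi(nu)$ costs a factor of at most $C\sqrt n$. Integrate by parts $2K$ times. All boundary terms vanish, so the coefficient is at most $C\sqrt n(\sqrt n/|\xi|)^{2K}$. The sum over $|\xi|\ge n/2$ is at most $Cn^{3/2-K}$.

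Taking tensor products gives $\sum_{\xi\notin G}|\hat a_l(\xi)|\le Cn^{1/2-K}$. Lemma 3 gives $\sum|v(l)|\le CN^{3/2}$. By (9),
$$\|TR-\widetilde TR\|_\infty\le CN^{5/2}n^{1/2-K}\le Cn^{-\alpha-1}.\qquad∎$$

### 3.3 Total variation of the interpolant

Our windows are the classical Jackson kernels. For a power of two $2\le h\le\sqrt n$, let $\chi_h$ be the positive multiple of
$$\prod_{j=1}^d\Big(\frac{\sin(\pi ht_j/n)}{\sin(\pi t_j/n)}\Big)^K$$
for which $\phi_h=\chi_h^2$ has mean one. The degree of $\phi_h$ in each variable is $K(h-1)$. The usual upper and lower bounds for the sine quotient give
$$\phi_h(t)\le Ch^d\prod_j(1+h|t_j|/n)^{-2K},\qquad t\in Q. \tag{10}$$

Call $u$ an *$h$-center* if $u\in(n/h)\mathbb Z^d$ and $|u|_\infty\le n/4$. Then $\pm n/2-u_j$ is a multiple of $n/h$ but not of $n$. Hence $\phi_h(\cdot-u)$ has the first property of an admissible window.

**Lemma 5.** *Let $h_0\le h\le\sqrt n$ be a power of two and let $u$ be an $h$-center. Let $S\subset\Omega'$ have mutual $\ell_\infty$ distances at least $Kh$. If $\phi^l=\phi_h(\cdot-u)$ for all $l\in S$, then*
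$$\Big\|\sum_{l\in S}v(l)a_l\Big\|_{TV}\le C\Big(\sum_{l\in S}|v(l)|^2\Big(\frac1{h^2}+\frac{|l-wu|^2}{n^2}\Big)\Big)^{1/2}.$$

*Proof.* Put $\chi=\chi_h(\cdot-u)$. Completing the square in the chirp writes the sum as $\zeta\,\Phi\Psi$, where $|\zeta|\le1/N$ and
$$\Phi(t)=\overline{c(t-u)}\,\chi(t),\qquad\Psi(t)=\chi(t)\sum_{l\in S}v(l)\,e\big((l-wu)\cdot t/n\big).$$
The product vanishes on the boundary of $Q$. Its periodic differences can therefore be computed from these formulas without wrapping around. With all norms taken over $G$,
$$\|\partial_j(\Phi\Psi)\|_1\le\|\partial_j\Phi\|_2\,\|\Psi(\cdot+\mathbf e_j)\|_2+\|\Phi\|_2\,\|\partial_j\Psi\|_2. \tag{11}$$

We have $\|\Phi\|_2=\sqrt N$ and
$$|\partial_j\Phi(k)|\le|\partial_j\chi(k)|+C|\chi(k)|\,(|k-u|+1)/n.$$
Parseval's identity gives $\|\partial_j\chi\|_2\le C\sqrt N\,h/n$. Since $|u|_\infty\le n/4$, the distance $|k-u|$ is at most three times the periodic distance. So (10) gives $\sum_k\chi(k)^2|k-u|^2\le CNn^2/h^2$. As $h^2\le n$, we conclude that $\|\partial_j\Phi\|_2\le C\sqrt N/h$.

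The frequencies $l+\xi$, with $l\in S$ and $\xi$ in the spectrum of $\chi$, are distinct elements of $G$. Also $\sum_\xi|\hat\chi(\xi)|^2=1$. Parseval's identity now gives
$$\|\Psi(\cdot+\mathbf e_j)\|_2^2=N\sum_{l\in S}|v(l)|^2,\qquad\|\partial_j\Psi\|_2^2\le CN\sum_{l\in S}|v(l)|^2\,\frac{|l-wu|^2+h^2}{n^2}.$$
Insert these bounds in (11), use $h/n\le1/h$, and sum over $j$. ∎

We now adapt the windows to the random set $\Omega$. Put $\lambda=m/N$. The only property of the sampling law that we use is
$$\mathbb P(S\subset\Omega)\le\lambda^{|S|}\quad\text{for every }S\subset\Gamma. \tag{12}$$

**Lemma 6.** *Let $\lambda\le L^{-2}$ and $0<\epsilon<1$. With probability at least $1-\epsilon-1/(2n)$, there are admissible windows for which $\|R\|_{TV}\le C\epsilon^{-1}\min(W_1,W_2)$, where*
$$W_1=m(\sigma\omega)^{d/2}\big(n^{-1/2}+\lambda^{1/d}\big),\qquad W_2=L\sqrt{mV}\,\big(\omega+\lambda^{1/d}\big).$$

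*Proof.* Let $H$ be the largest power of two not exceeding $\sqrt n$. For $l\in\Omega'$, let $h(l)$ be the largest power of two $h\in[h_0,H]$ such that all other points of $\Omega$ are at $\ell_\infty$ distance at least $Kh$ from $l$. If there is no such $h$, put $h(l)=1$. Let $\Omega_h=\{l\in\Omega':h(l)=h\}$.

If $h<H$, a point of $\Omega_h$ has a sampled neighbor within distance $Ch$. So (12) gives
$$\mathbb P(l\in\Omega_H)\le\lambda,\qquad\mathbb P(l\in\Omega_h)\le C\lambda\min(1,\lambda h^d)\quad(h<H). \tag{13}$$
For $h\ge h_0$ and $l\in\Omega_h$, the window $\phi_h(\cdot-u)$ is admissible for every $h$-center $u$.

*Windows for $\Omega_1$.* Let $\mathcal P$ consist of the first $\lceil(d+2)L\rceil$ primes larger than $K$. For $\tau\in\mathcal P$, the window $\phi_2(\tau t)$ is a multiple of $\prod_j\cos^{2K}(\pi\tau t_j/n)$. It has the first property of an admissible window because $\tau$ is odd and $\tau\le\sqrt n$.

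Its spectrum is $\tau\{-K,\dots,K\}^d$. For distinct primes, these sets meet only at the origin. By (12), the probability that all of them contain a nonzero point of $\Omega-l$ is at most
$$\big((2K+1)^d\lambda\big)^{|\mathcal P|}\le n^{-d-2}.$$
Outside an event of probability $1/(2n)$, every $l\in\Omega_1$ therefore has an admissible window of this form.

Each resulting atom has $\|a_l\|_1\le1$. The Fourier coefficients of the windows have modulus at most one, and each frequency belongs to the spectra of at most $CL$ of the functions $c\,a_l$, $l\in\Omega_1$. Using $\|z\|_{TV}\le2d\|z\|_1\le2d\sqrt N\|z\|_2$ and Parseval's identity, we get
$$\Big\|\sum_{l\in\Omega_1}v(l)a_l\Big\|_{TV}\le C\min\Big\{\sum_{l\in\Omega_1}|v(l)|,\ \Big(L\sum_{l\in\Omega_1}|v(l)|^2\Big)^{1/2}\Big\}. \tag{14}$$

The remaining windows can be placed in two ways.

*Separate centers.* For $l\in\Omega_h$ with $h\ge h_0$, take an $h$-center nearest to $l/w$. Since $|l/w|_\infty\le n/4$, we have $|l-wu|\le Cn/h$. Lemma 5 for singletons and (14) give
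$$\|R\|_{TV}\le C\sum_{l\in\Omega'}|v(l)|/h(l).$$
For $d\ge2$, the sum of $h^{-1}\min(1,\lambda h^d)$ over powers of two is at most $C\lambda^{1/d}$. By (13) and Lemma 3, the right-hand side has expectation at most $CW_1$.

*A common center.* Take $u=n\nu/w$, which is an $h$-center for every $h\ge h_0$. Apply Lemma 5 to each class $\Omega_h$ as a whole. Since $d\ge2$,
$$h^{-2}\min(1,\lambda h^d)\le\lambda^{2/d},\qquad H^{-2}\le4/n\le C\omega^2.$$
By (13), Lemma 3 and Jensen's inequality, the bound for each class has expectation at most $C\sqrt{mV}(\omega+\lambda^{1/d})$. There are at most $L$ classes. The second bound in (14) has expectation at most $C\sqrt{L\lambda mV}\le CW_2$. The total expectation is thus at most $CW_2$.

Choose the placement corresponding to the smaller of $W_1$ and $W_2$, and apply Markov's inequality. ∎

### 3.4 Necessary recovery condition

**Theorem 3.** *Under the standing assumptions, fix $\alpha>0$. There is $\gamma>0$ such that the following holds for all large $n$, all $L^{2d}\le s\le N$ and all $0<\epsilon<1$. Let $x$ be the nonnegative $s$-gradient-sparse image (8), let $y=Ax$, and suppose that*
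$$m\le\gamma\,\epsilon^2\,\frac{M(s)}{L^{d+4}}.$$
*Then, with probability at least $1-\epsilon-1/n$, every solution of (2) with $\eta\ge n^{-\alpha}$ satisfies*
$$\|x^\star-x\|_2\ge\gamma\|x\|_2.$$
*If $p=n$, the conclusion holds for every $\eta\ge0$.*

*Proof.* The function $M(t)/t^{1+2/d}$ is nonincreasing, and $s/(8L)^d\le V\le s$. Thus $M(s)\le(8L)^{d+2}M(V)$. The hypothesis gives
$$m\le\epsilon_0^2\,M(V)/L^2,\qquad\epsilon_0=8^{(d+2)/2}\sqrt\gamma\,\epsilon .$$
For small $\gamma$ we have $\epsilon_0\le1$, and hence $\lambda\le L^{-2}$.

We claim that $\min(W_1,W_2)\le C\epsilon_0V$. Suppose first that $\sigma\le n^{1/4}$. Then $\sigma\omega\le\sqrt2$ and $M(V)\le V\sqrt n\le n^{d/2}$. Hence $\lambda^{1/d}\le n^{-1/2}$, and $W_1\le Cm/\sqrt n\le C\epsilon_0V$.

Suppose instead that $\sigma>n^{1/4}$. Then
$$M(V)=V\min\{\sigma^2,(N/V)^{2/(d+2)}\}\le V\min\{\sigma^2,n^2/\sigma^2\},$$
so $M(V)\omega^2\le2V$. Also $\lambda\le M(V)/N\le(V/N)^{d/(d+2)}$, so $M(V)\lambda^{2/d}\le V$. These two bounds give $W_2\le C\epsilon_0V$ and prove the claim.

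Apply Lemma 6, with $\epsilon/2$, to both $g_+$ and $g_-$. With probability at least $1-\epsilon-1/n$, we obtain interpolants $R_\pm$ with $\|R_\pm\|_{TV}\le C\sqrt\gamma\,V$. Define on $G$
$$x'=g+\tfrac12(R_++R_-).$$
Lemmas 3 and 4 give
$$\|A(x-x')\|_2\le\max_{l\in\Omega}|T(x-x')(l)|\le n^{-\alpha}.$$
So $x'$ is feasible whenever $\eta\ge n^{-\alpha}$.

If $p=n$, the residual on $\Omega$ is negligible and $T/\sqrt N$ is unitary. Adding $T^{-1}(\mathbf 1_\Omega\,T(x-x'))$ to $x'$ then makes the constraint exact, at a negligible cost in total variation.

In either case, since $\|g\|_{TV}\le CV/\sigma$ and $\sigma\ge L/8$,
$$\|x^\star\|_{TV}\le C\big(\sqrt\gamma+1/L\big)V. \tag{15}$$

On the other hand, for $|k|_\infty\le\sigma$,
$$\partial_1x(k)=-2g(k)\sin(\pi\nu_1)\sin\big(\pi\nu_1(2k_1+1)\big)+O(1/\sigma).$$
The frequency $\nu_1\in(0,1/8]$ is fixed, so $\|\partial_1x\|_2^2\ge\gamma_1V$ for some $\gamma_1>0$ depending only on $d$ and $w$. Also $\|\partial_1x\|_\infty\le2$ and $\|x\|_2^2\le CV$. For small $\gamma$ and large $n$, (15) yields
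$$|\langle\partial_1x,\partial_1x^\star\rangle|\le2\|x^\star\|_{TV}\le\tfrac12\|\partial_1x\|_2^2.$$
By Cauchy–Schwarz, $\|\partial_1(x-x^\star)\|_2\ge\frac12\|\partial_1x\|_2$. Since $\partial_1$ has norm at most $2$,
$$\|x-x^\star\|_2\ge\tfrac14\|\partial_1x\|_2\ge\gamma\|x\|_2.\qquad∎$$

The image (8) is also $s$-sparse in the Dirac basis. By Lemma 1 and [1, Theorem 4], plain $\ell_1$-minimization recovers it from $CsL^{2d+4}$ measurements of the same kind. The polynomial loss thus comes from combining the chirp with the TV prior.

## 4 Application to other sampling patterns

We record one change of the sampling law that leaves the lower bound in place, and one that removes it.

### 4.1 Bounded variable densities

Suppose the $l_i$ are independent with $\mathbb P(l_i=l)\le\kappa/N$ for all $l$. Then (12) holds with $\lambda=\kappa m/N$. Theorem 3 remains true, with the same proof, when $m$ is replaced by $\kappa m$ in its hypothesis. A density bounded by a fixed multiple of the uniform one therefore cannot improve the exponents in (3).

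### 4.2 Adjacent frequencies

At the rate $w=1$, adjacent measurements reveal the gradient. Designing measurements for this purpose is an idea also used in [10].

**Proposition 1.** *Let $w=1$, $p=n$, $1\le s\le N$ and $m\ge CsL^{2d+3}$. Measure $Tx$ at $l_i,l_i+\mathbf e_1,\dots,l_i+\mathbf e_d$, modulo $n$, for every $i\le m$. With probability at least $1-1/n$, TV minimization with exact constraints recovers every $s$-gradient-sparse image.*

*Proof.* The chirp is now $n$-periodic on $\mathbb Z^d$, and $c(l)\,Tz(l)=(c*z)(l)$. Convolution commutes with $\partial_j$. The error $z=x^\star-x$ therefore satisfies $A\partial_jz=0$ for each $j$.

Lemma 2 with $\delta=1/2$ and $q=16d^2s$ gives $\|\partial_jz\|_2\le q^{-1/2}\|z\|_{TV}$. Hence any $s$ pixels carry at most a quarter of $\|z\|_{TV}$. By minimality of $x^\star$, the support of $\nabla x$ carries at least half. So $z$ is constant. Then $|Tz|$ is constant and equal to $\|z\|_2$, which forces $z=0$. ∎

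## 5 Conclusion

For a fixed chirp rate $0<w<1$, a fixed dimension $d\ge2$ and sparsity $s\ge L^{2d}$, stable TV recovery from uniformly drawn spread spectrum measurements needs $M(s)$ samples in the worst case, up to logarithmic factors. The guarantee of [1] thus extends to total variation with the overhead $M(s)/s$, and with no polynomially smaller one.

The result is asymptotic, and the image that forces it is a localized texture. It does not contradict the gains observed on anatomical images in [1, 2]. We have not determined the exact logarithmic factors, the behavior when $w$ varies with $n$, or whether the lower bound persists for $\eta=0$ in the presence of up-sampling.
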